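# Minimax Treatment Effect Estimation Across Private Sites of Unequal Size and Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Hospitals that study a treatment together usually cannot pool their records, so a treated patient in one hospital cannot be matched with a similar control in another. We ask how much accuracy this costs. In the model of Koga, Chaudhuri and Page, the covariates take $d$ values, site $j$ holds $n_j$ records, and all that it discloses must be $(\epsilon_j,\delta_j)$-differentially private. We determine the minimax error for the average treatment effect, up to logarithmic factors, for every $d$, all site sizes and all budgets $\epsilon_j\le1$, with $\delta_j$ polynomially small. We do so for three architectures: averaging per-site estimates, arbitrary one-shot reports, and unrestricted interaction. The three rates are polynomially different, and two rounds attain the last. With $J$ equal sites, averaging can adjust for no more strata than a single site can, while the best protocol handles $\max\{1,\epsilon\sqrt J\}$ times as many. With unequal sites, large and small sites together can be polynomially more accurate than either group alone.

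## 1 Introduction

Observational studies of a treatment must compare like with like. Each added covariate divides the patients into smaller strata, until a single hospital no longer sees both a treated and a control patient in most of them. This is a main reason for hospitals to collaborate. Privacy works against the collaboration, since rare strata are the part of a dataset that it hides most thoroughly.

Koga, Chaudhuri and Page [1] formulated this as the estimation of an average treatment effect (ATE) with discrete covariates under per-site differential privacy (DP). In their method, each site reports a private matching estimate and a private variance, and the server averages over the subset of sites that minimizes the estimated variance. They identify unequal sample sizes and budgets as the main difficulty. Their work leaves open how accurately a given set of sites can estimate the ATE, and whether averaging site estimates is the right design. We settle both questions up to logarithmic factors.

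Three obstacles stand in the way. First, a site's usefulness is not a single number. A site with $n_j$ records can match only in strata of probability above about $1/n_j$, so the best weights depend on how rare a stratum is. Second, a site that is too small to match still has useful information, but only in combination with other sites. Third, a lower bound must cover protocols in which large sites match internally, reuse their records, and tell small sites what to measure.

For the first obstacle, we write the ATE as a telescoping sum over matching depths and give each depth its own site weights. For the second, we pool noisy contingency tables. In one shot, the server debiases the pooled table to high order. With a second round, all sites estimate a doubly robust mean, and the large sites remove its bias by matching residuals. For the third, we prove that the likelihood of any private transcript, as a function of the mass of one rare stratum, is a bounded analytic factor times a factor close to one.

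Let $H_s^2=\sum_{j:n_j\ge s}n_j^2\epsilon_j^2$ and $H=H_1$. Up to logarithmic factors and truncation at one, the best root mean squared error (RMSE) of any protocol is

$$
\Big(\sum_j\min\{n_j,n_j^2\epsilon_j^2\}\Big)^{-1/2}+\min\Big\{\frac dH,\ \inf_{s\ge1}\Big(\frac ds+\frac1{H_s}\Big)\Big\}.
$$

The first term is the cost of estimating a mean, as in a randomized trial. The second is the price of confounding. Theorem 1 also gives the rates for one-shot and averaging protocols.

### 1.1 Related Work

The closest work is [1], whose model we adopt. Later private ATE estimators use aggregated nuisance models [2], capped matching [3] and propensity blocking [4]. We know of no published minimax characterization for the multi-site model. Without privacy, Zeng, Balakrishnan, Han and Kennedy [5] proved the lower bound $n^{-1/2}+d/(n\log n)$ for $d\lesssim n\log n$, and Tan and Syrgkanis [6] report a matching estimator. Our hard family adapts the one in [5], which builds on moment matching [7].

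A second line of work concerns minimax rates under federated DP. Cai, Chakraborty and Vuursteen [8] treat nonparametric regression with unequal sites, and per-site information terms like our $i_j$ appear there. Ng, Berrett and Yu [9] show that the most informative group of servers suffices under batch contamination. Gains from combining a curator with local users are known for other tasks [10].

A third line studies nonlinear functionals under local DP, the case $n_j=1$. Pilot-then-linearize protocols appear in [11, 12]. Issartel [13] proves moment-matching and randomized two-point lower bounds for additive functionals. Our lower bounds must also handle sites with many records, which can compute nonlinear statistics before adding noise.

We borrow several general devices: multilevel telescoping [14], the doubly robust score [15], matching on regression residuals [16], Taylor expansion with independent copies [17], and the comparison of private output laws of Karwa and Vadhan [18].

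## 2 Preliminaries & Problem Setting

### 2.1 Differential Privacy & Federated Protocols

A protocol writes public coins, and then a bounded number of messages, on a public board. The board determines who speaks next. A message depends on the speaker's records, its private coins and the board. Records may be reused. The server computes its estimate $\hat\tau$ from the final board $T$.

**Definition 1.** A protocol is *private* if, for every site $j$, every two inputs $D,D'$ that differ in one record of site $j$, and every event $E$,
$$\Pr[T(D)\in E]\le e^{\epsilon_j}\Pr[T(D')\in E]+\delta_j .$$

We consider three nested classes of private protocols.

- **Interactive:** there is no further restriction.
- **One-shot:** each site speaks once and sees only the public coins.
- **Additive:** each site independently sends a real number $T_j$, and $\hat\tau=\sum_jT_j$.

The last class contains every fixed-weight meta-analysis, including the method of [1] for any fixed subset of sites.

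### 2.2 Average Treatment Effect

A record is $Z=(W,Y,X)$, with treatment $W\in\{0,1\}$, outcome $Y\in[0,1]$ and stratum $X\in[d]$, where $d\ge2$. Write $p_x=\Pr[X=x]$ and $e_x=\Pr[W=1\mid X=x]$. Under SUTVA and unconfoundedness, the ATE is
$$\tau=\sum_xp_x\big(\mathbb E[Y\mid X=x,W=1]-\mathbb E[Y\mid X=x,W=0]\big).$$
Fix $\eta\in(0,1/2)$. Let $\mathcal P$ contain all record laws with $\eta\le e_x\le1-\eta$ for all $x$.

### 2.3 Problem Setting

Site $j\in[J]$ holds a dataset $D_j$ of $n_j$ records. For each class of protocols, the minimax risk is
$$\mathcal R=\inf_{\text{protocol}}\ \sup_{P\in\mathcal P}\big(\mathbb E(\hat\tau-\tau)^2\big)^{1/2}.$$
We denote the three risks by $\mathcal R_{\rm int}\le\mathcal R_{\rm one}\le\mathcal R_{\rm add}$.

**Notation.** Let $N=\sum_jn_j$, $L=\log(eN)$ and $K=\lceil30L\rceil$. Constants $c,C>0$ depend only on $\eta$. From here on, $a\lesssim b$ means $a\le CL^{C_0}b$ with $C_0$ absolute. For $m>0$ and real $s\ge1$, put
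$$i_j(m)=\min\{n_jm,(n_j\epsilon_jm)^2\},\qquad I_s(m)=\sum_{j:n_j\ge s}i_j(m),\qquad I=I_1,\qquad m_s=\min\{1,d/s\}.$$
Here $i_j(m)$ measures what site $j$ can reveal about a subpopulation of mass $m$. Strata of probability at most $1/s$ have total mass at most $m_s$. The ratio $I(m)/m$ is nondecreasing and $I(1/H)=1$, so
$$I(1/s)\ge H/s\qquad\text{for }s\le H.\tag{1}$$

At scale $1/s$, the errors of within-site matching and of pooled tables will be, respectively,
$$\phi(s)=\frac{m_s}{\sqrt{1+I_s(m_s)}},\qquad \chi(s)=\sqrt{\frac{m_s}{s\,I(1/s)}} .$$
With $1/0=\infty$ and $\sup\emptyset=0$, define
$$
\begin{aligned}
r_{\rm add}&=\sup_{s\ge1}\phi(s),\\
r_{\rm int}&=\min\Big\{1,\ I(1)^{-1/2}+\min\Big\{\frac dH,\ \inf_{s\ge1}\Big(\frac ds+\frac1{H_s}\Big)\Big\}\Big\},\\
r_{\rm one}&=r_{\rm int}+\sup_{d\le s\le H}\min\{\phi(s),\chi(s)\}.
\end{aligned}
$$

**Assumptions.** As in [1], all records are i.i.d., each patient belongs to one site, and sample sizes are public. The budgets, $d$ and $\eta$ are also known. We assume $0<\epsilon_j\le1$ and $0\le\delta_j\le\epsilon_jN^{-60}$. The exponent is not optimized.

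## 3 Method

The two arms are symmetric, so we estimate $\psi=\sum_xp_x\mu_x$, where $\mu_x=\mathbb E[Y\mid X=x,W=1]$. Put $b_x=p_xe_x$ and $a_x=b_x\mu_x$.

If $d>N$ or $N$ is bounded, all three rates are of constant order and the estimate $0$ suffices. We therefore take $d\le N$ and $N$ large. All rates are at least $(1+N)^{-1/2}$, so errors of order $1/N$ can be ignored. "With high probability" (w.h.p.) means with probability at least $1-N^{-20}$.

Each site makes $\lesssim1$ Laplace releases and divides its budget evenly among them. This gives pure $\epsilon_j$-DP and increases the noise by a factor $\lesssim1$. We describe each release as if it had the whole budget.

Our estimators are sums over strata, and the following lemma controls their variance. Its proof is in Appendix A.

**Lemma 1.** *For each $x$, replace every record outside stratum $x$ by a blank. Let $G_x$ be a square-integrable function of the resulting sequence and of a noise vector. If the noise vectors are independent across $x$ and of the data, then $\mathbb V[\sum_xG_x]\le3\sum_x\mathbb V[G_x]$.*

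### 3.1 Per-Site Estimation Algorithms

#### 3.1.1 Matching at One Depth

Let $\hat\mu_x\in[0,1]$ and $\hat v_x\in[0,1/\eta]$ be public guesses of $\mu_x$ and $1/e_x$. They are zero except in Section 3.2.3. Define
$$g_x=p_x(1-\hat v_xe_x)(\mu_x-\hat\mu_x),\qquad \psi_s=\sum_xg_x\big(1-(1-b_x)^s\big),\qquad\psi_0=0.$$
With zero guesses, $\psi_s$ is the part of $\psi$ recovered when each patient looks for a treated match among $s$ others.

> **Algorithm 1: LevelMatch$(s,s')$ at a site with $n_j\ge4s$, with cap $M$**
>
> 1. Form $\lfloor n_j/(4s)\rfloor$ disjoint blocks. Each has $s$ queries, $s-s'$ donors and $s'$ screeners.
> 2. In each block and stratum $x$, compute three quantities. $U_x$ is the sum of $1-\hat v_xW$ over queries in $x$. $V_x$ is the mean of $Y-\hat\mu_x$ over treated donors in $x$, or $0$ if there are none. $O_x$ indicates that no treated screener lies in $x$.
> 3. Clip each $U_xV_xO_x$ to $[-M,M]$, sum over $x$, and divide by $s$.
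> 4. Release the average over blocks plus $\mathrm{Lap}(32M/(n_j\epsilon_j))$.

Replacing a record affects at most two strata of one block, so the release is $\epsilon_j$-DP. It uses at most half of the site's records.

**Lemma 2.** *Suppose that $|\psi_s-\psi_{s'}|\lesssim m_s$, and that $|U_xV_xO_x|\le M$ w.h.p. for each $x$, where $M\lesssim1$. Then a fixed linear combination of the releases estimates $\psi_s-\psi_{s'}$ with RMSE $\lesssim\phi(4s)$. Both hypotheses hold when $s'=\lfloor s/2\rfloor$.*

*Proof.* The three parts of a block are independent, so
$$\mathbb E[U_xV_xO_x]/s=g_x\big((1-b_x)^{s'}-(1-b_x)^s\big).$$
Clipping adds a total bias of at most $CN^{-19}$. A clipped term vanishes unless its stratum contains a query, so its second moment is at most $M^2\min\{1,sp_x\}$. By Lemma 1, a block has variance $\lesssim m_s/s$.

With $m=m_{4s}$, the release of site $j$ thus has variance $\lesssim m/n_j+(n_j\epsilon_j)^{-2}\le2m^2/i_j(m)$. If $I_{4s}(m)\ge1$, use the weights $i_j(m)/I_{4s}(m)$. Otherwise use zero weights. Either way, the RMSE is $\lesssim\phi(4s)$.

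Now let $s'=\lfloor s/2\rfloor$. Then $|\psi_s-\psi_{s'}|\le\eta^{-1}\sum_xp_xe^{-\eta p_xs'}\le Cm_s$. If $sp_x\ge CL$, then $O_x=0$ w.h.p. Otherwise stratum $x$ has $\lesssim1$ queries w.h.p. ∎

#### 3.1.2 Noisy Tables

We divide the records into $F\lesssim1$ disjoint folds. A site with $n_j\ge F$ gives $\lfloor n_j/F\rfloor$ records to every fold. The other sites give one record each, dealt to the folds cyclically in decreasing order of $\epsilon_j$. The totals of $\epsilon_j^2$ dealt to the folds differ by at most one. Hence the analogue $I'$ of $I$ for any fold satisfies
$$I'(m)\ge I(m)/(4F^3)-1\qquad\text{for }m\le1.\tag{2}$$

In each fold, a site contributing $n$ records releases the $3d$ empirical means of $\mathbf 1\{X=x\}(1,W,WY)$, with independent $\mathrm{Lap}(6/(n\epsilon_j))$ noise. These estimate $\theta_x=(p_x,b_x,a_x)$.

**Lemma 3.** *If $8F^3/H\le q\le1$, the folds give independent unbiased estimates of $(\theta_x)_x$. Their errors in stratum $x$ are $\lesssim\sqrt{q(q+p_x)/I(q)}$, both in $L^2$ and w.h.p.*

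*Proof.* Let $n_j$ and $i_j=i_j(q)$ refer to the fold, and weight site $j$ by $i_j/I'(q)$. Since $1/n_j\le q/i_j$ and $(n_j\epsilon_j)^{-2}\le q^2/i_j$, the variance is at most $Cq(q+p_x)/I'(q)$. Each record's contribution and each weighted Laplace scale is at most $6q/\sqrt{I'(q)}$. Apply Bernstein's inequality, and note that $I'(q)\ge I(q)/(8F^3)$ by (1) and (2). ∎

### 3.2 Aggregation Algorithms on the Server

#### 3.2.1 Averaging

Let $\Delta_s=\psi_s-\psi_{\lfloor s/2\rfloor}$, and let $\bar s$ be the power of two in $(N,2N]$. Then
$$\Big|\sum_xg_x-\sum_{s=1,2,4,\dots,\bar s}\Delta_s\Big|\le Cm_{\bar s}=C\phi(\bar s).\tag{3}$$

**Proposition 1.** $\mathcal R_{\rm add}\lesssim r_{\rm add}$.

*Proof.* Apply Lemma 2 to each $\Delta_s$ in (3). The weights are public, so each site can send its own weighted sum. ∎

The next lemma shows that matching suffices at the deep levels, for all three architectures.

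**Lemma 4.** *If $\Lambda\ge1$ and $m_s\le\Lambda d/H$, then $\phi(s)\le2\Lambda r_{\rm int}$.*

*Proof.* We have $\phi(s)\le m_s\le\min\{1,\Lambda d/H\}$. Take any $t$ with $H_t>0$. If $t\le s$, then $\phi(s)\le d/t$. If $t>s$, then $I_s(m)\ge I_t(m)\ge\min\{tm,m^2H_t^2\}$. Since $H\ge H_t$, this gives
$$\phi(s)\le\sqrt{\frac{\Lambda d}{Ht}}+\frac1{H_t}\le2\Lambda\Big(\frac dt+\frac1{H_t}\Big).\qquad∎$$

#### 3.2.2 One Shot

With zero guesses, $\Delta_s=\sum_xf_s(\theta_x)$, where $f_s(p,b,a)=pa\sum_{r=\lfloor s/2\rfloor}^{s-1}(1-b)^r$. Take estimates $\theta^{(0)},\dots,\theta^{(K)}$ from Lemma 3, with $F=K+1$ and $q=1/(4s)$. The server computes
$$\hat f_x=\sum_{r=0}^K\frac1{r!}D^rf_s(\theta_x^{(0)})\big[\theta_x^{(1)}-\theta_x^{(0)},\dots,\theta_x^{(r)}-\theta_x^{(0)}\big].\tag{4}$$
It clips each $\hat f_x$ to $[-2,2]$ and sums over $x$.

**Lemma 5.** *There is $\Lambda$ with $1\le\Lambda\lesssim1$ such that, whenever $d\le H$ and $4s\le H/\Lambda$, this sum estimates $\Delta_s$ with RMSE $\lesssim\chi(4s)$.*

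The proof is in Appendix A.

**Proposition 2.** $\mathcal R_{\rm one}\lesssim r_{\rm one}$.

*Proof.* If $d\ge H/\Lambda$, Lemma 4 gives $r_{\rm add}\lesssim r_{\rm int}$, and Proposition 1 applies.

Otherwise use (3). Levels with $4s>H/\Lambda$ use matching. By Lemma 4, their errors and the remainder in (3) are $\lesssim r_{\rm int}$. Every other level uses the better of Lemmas 2 and 5. Both $\phi$ and $\chi$ are nondecreasing on $[1,d]$, so these errors are $\lesssim\sup_{d\le t\le H}\min\{\phi(t),\chi(t)\}$. ∎

#### 3.2.3 Two Rounds

If $H\le64$, then $r_{\rm int}\ge1/64$ and there is nothing to prove. Otherwise, let $s_0$ be the power of two in $[H,2H)$, and use $F=2$ folds.

> **Algorithm 2: ResidualAgg**
>
> 1. The first fold releases noisy tables, pooled with $q=64/H$. The server broadcasts $\hat\mu_x=\hat a_x/\hat b_x$ and $\hat v_x=\hat p_x/\hat b_x$, clipped to $[0,1]$ and $[0,1/\eta]$.
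> 2. On the second fold, every site privately releases its mean of $\hat\mu_X+W\hat v_X(Y-\hat\mu_X)$.
> 3. On the same fold, eligible sites run LevelMatch$(s_0,0)$, and LevelMatch$(s,s/2)$ for $s=2s_0,4s_0,\dots,\bar s$.
> 4. The server pools step 2 with weights proportional to the fold's $i_j(1)$, and pools step 3 as in Lemma 2. It adds the results and clips to $[0,1]$.

**Proposition 3.** *Algorithm 2 has RMSE $\lesssim r_{\rm int}$.*

*Proof.* By Lemma 3 and $b_x\ge\eta p_x$, w.h.p. all strata satisfy
$$|\hat\mu_x-\mu_x|+|\hat v_x-1/e_x|\lesssim\min\{1,(Hp_x)^{-1/2}\}.$$
Condition on such a first round. Then $|g_x|\lesssim\min\{p_x,1/H\}$. The function in step 2 is bounded and has mean $\psi-\sum_xg_x$. By (1) and (2), this mean is estimated with RMSE $\lesssim I(1)^{-1/2}$.

We next check the hypotheses of Lemma 2 for $(s_0,0)$. First, $|\psi_{s_0}|\le\sum_x|g_x|\lesssim m_{s_0}$. Second, $|\mathbb EU_x|\lesssim\sqrt{s_0p_x}$, so Bernstein's inequality gives $|U_x|\lesssim1+\sqrt{s_0p_x}$ w.h.p. We always have $|V_x|\le1$. If $s_0p_x\ge CL$, there are at least $\eta s_0p_x/2$ treated donors w.h.p., and Hoeffding's inequality gives $|V_x|\lesssim(s_0p_x)^{-1/2}$. Hence $|U_xV_x|\lesssim1$ w.h.p.

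By Lemma 2 and (3), step 3 estimates $\sum_xg_x$ with RMSE $\lesssim\sup_{s\ge H}\phi(s)$. This supremum is at most $2r_{\rm int}$ by Lemma 4. ∎

## 4 Optimality

We now address three questions.

1. Can any private protocol improve on these algorithms?
2. What is lost by averaging per-site estimates?
3. Is it enough to use the best group of similar sites?

### 4.1 Results

**Theorem 1.** *Under the assumptions of Section 2.3, for all $d\ge2$, $J$ and $(n_j,\epsilon_j,\delta_j)_{j\le J}$, and for each $\bullet\in\{\mathrm{add},\mathrm{one},\mathrm{int}\}$,*
$$cL^{-4}\,r_\bullet\le\mathcal R_\bullet\le CL^{C_0}\,r_\bullet .$$
*Here $c,C$ depend only on $\eta$, and $C_0$ is absolute. The upper bounds are attained with $\delta_j=0$, and the interactive one in two rounds.*

Propositions 1–3 give the upper bounds. The lower bounds are proved in Appendix B. In the corollaries, $\approx$ means equality up to the logarithmic factors of Theorem 1.

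**Corollary 1 (Equal sites).** *If $n_j=n$ and $\epsilon_j=\epsilon$ for all $j$, then, after truncation at one,*
$$\mathcal R_{\rm add}\approx\frac1{\sqrt N}+\frac1{n\epsilon\sqrt J}+\frac dn,\qquad 
\mathcal R_{\rm one}\approx\mathcal R_{\rm int}\approx\frac1{\sqrt N}+\frac1{n\epsilon\sqrt J}+\frac d{n\max\{1,\epsilon\sqrt J\}} .$$

*Proof.* For $s\le n$, we have $H_s=H=n\epsilon\sqrt J$ and $\phi(s)\le\phi(1)$. For $s>n$, we have $H_s=0$ and $\phi(s)=m_s$. If also $d\le s\le H$, then $\epsilon\sqrt J>1$ and $\chi(s)=\sqrt d/H\le d/H$. Substitute these into the rates. ∎

**Corollary 2 (Unequal sizes).** *If all $\epsilon_j=1$, then*
$$\mathcal R_{\rm int}\approx\min\Big\{1,\ \Big(\sum_jn_j\Big)^{-1/2}+d\Big(\sum_jn_j^2\Big)^{-1/2}\Big\}.$$
*In particular, take one site with $d^3$ records and $d^4$ sites with one record each. The large site alone has risk $\approx d^{-3/2}$, and the small sites alone have interactive risk $\approx d^{-1}$. Together they have $\mathcal R_{\rm one}\approx d^{-3/2}$ and $\mathcal R_{\rm int}\approx d^{-2}$.*

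*Proof.* Here $I(1)=N$, and $H_s>0$ forces $s\le H$. This gives the formula. In the example, $\phi(d)$ and $\chi(d)$ both have order $d^{-3/2}$, and the large site attains this rate by itself. ∎

The gap of $\sqrt d$ in this example is the largest possible, because $\chi(s)^2\le d/I(1)$ for all $s\ge d$.

**Corollary 3 (Arbitrarily many kinds of site can be essential).** *Fix $G\ge2$, and let $d=a^G$ for an integer $a\ge3$. There are $G+1$ groups of identical sites, with $N$ of order $d^4$, such that $\mathcal R_{\rm one}\lesssim d^{-2}$. Deleting any one group gives $\mathcal R_{\rm one}\gtrsim d^{-2+1/(2G)}$, with constants depending on $G$.*

*Proof.* Group $0$ is one site with $d^3$ records and budget $1/d$. Group $g\in[G]$ holds $d^3a^g$ records, in sites of size $d^2a^{1-g}$ with budget $(da)^{-1/2}$. Every group contributes $d^4$ to $H^2$. For $s\ge d$,
$$\phi(s)^{-2}=s^2/d^2+\sum_{g:\ \text{site size}\ \ge s}\min\{d^2a^gs,\ d^4\}.$$
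Group $g\ge1$ contributes $d^4$ when $d^2a^{-g}\le s\le d^2a^{1-g}$. Group $0$ does so when $d^2\le s\le d^3$, and the first term does so for larger $s$. Hence $r_{\rm add}\le d^{-2}$.

Without group $0$, the rate $r_{\rm int}$ has order $1/d$. Without group $g\ge1$, take $s=2d^2a^{-g}\in[d,H]$. Then $\phi(s)^{-2}\le Cd^4/a$ and $\chi(s)^{-2}\le H^2/d\le Gd^4/a$. ∎

### 4.2 Discussion

Averaging has an error floor of about $d/n$ that no number of equal sites removes. Pooled tables lower it by a factor $\epsilon\sqrt J$ when this exceeds one, whereas pooled raw data would lower it by a factor $J$.

For equal sites, interaction gains at most logarithmic factors. Its polynomial advantage in this problem is therefore caused by heterogeneity. In Corollary 2, the large site learns how to adjust for confounding, and the small sites supply the sample size.

Corollary 3 contrasts with problems such as [9], where one group of servers is enough. For the ATE, different groups handle strata of different rarity, which is why our server weights the sites separately at each depth.

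## 5 Conclusion and Future Work

We have characterized, up to logarithmic factors, the accuracy of private multi-site ATE estimation with discrete covariates and arbitrary site sizes and budgets. The exact logarithmic factors remain open. We have not tuned the constants or tested the algorithms on data. Two further directions are sites that serve different populations, and overlap that weakens as $d$ grows.

## Appendix A: Proofs for Section 3

**Proof of Lemma 1.** Given the data, the $G_x$ are independent. By the law of total variance, we may therefore assume there is no noise.

Let $\Pi_x$ be conditional expectation given one record blanked outside $x$. For a centered function $f$ of one record and $p_x\le1/2$,
$$\|\Pi_xf\|^2=\mathbb E[f^2\mathbf 1_{X=x}]+\frac{(\mathbb E[f\mathbf 1_{X=x}])^2}{1-p_x}\le2\,\mathbb E[f^2\mathbf 1_{X=x}].$$
At most one stratum has $p_x>1/2$, so $\sum_x\|\Pi_xf\|^2\le3\|f\|^2$.

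Let $G_{x,A}$ be the Hoeffding component of $G_x$ on a nonempty set $A$ of records, and put $G_A=\sum_xG_{x,A}$. Let $\Pi_x$ act on the first record in $A$. It fixes $G_{x,A}$, so
$$\|G_A\|^2=\sum_x\langle G_{x,A},\Pi_xG_A\rangle\le\Big(\sum_x\|G_{x,A}\|^2\Big)^{1/2}\sqrt3\,\|G_A\|.$$
Thus $\|G_A\|^2\le3\sum_x\|G_{x,A}\|^2$. Sum over $A$. ∎

**Proof of Lemma 5.** Fix $x$ and drop it from the notation. Consider the complex polydisc of radius $\eta(q+p)/2$ around $\theta$. Its second coordinate $b'$ satisfies $|1-b'|\le e^{q-\eta p/2}$, so on this polydisc
$$|f_s|\le C(q+p)^2s\,e^{-\eta ps/4}\le Cq .$$
On the polydisc of half that radius, Cauchy's estimates give
$$\|D^rf_s\|/r!\le Cq\,\big(C/(q+p)\big)^r.\tag{5}$$
We also have $(q+p)\|Df_s(\theta)\|\le C\min\{p,q\}$. For $p>q$ this follows from (5), and for $p\le q$ from direct differentiation.

By Lemma 3, there is $\gamma\lesssim I(q)^{-1/2}$ such that all $K+1$ errors are at most $\gamma(q+p)$, each in $L^2$ and simultaneously w.h.p. By (1), a large enough $\Lambda\lesssim1$ makes $\gamma$ smaller than any prescribed constant. When the error bounds hold, (5) gives
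$$\hat f=f_s(\theta)+Df_s(\theta)[\theta^{(1)}-\theta]+O(q\gamma^2).$$
Clipping is then inactive, and the error is at most $C(\gamma\min\{p,q\}+q\gamma^2)$.

For the bias, condition on a value of $\theta^{(0)}$ that satisfies its error bound. By independence, the mean of (4) is the degree-$K$ Taylor polynomial of $f_s$ at $\theta^{(0)}$, evaluated at $\theta$. By (5), it is within $C2^{-K}$ of $f_s(\theta)$. The $r$-th term of (4) has conditional $L^2$ norm at most $Cq(C\gamma)^r$, so $\hat f$ has bounded conditional second moment. By Cauchy–Schwarz, the clipped estimate has bias $O(N^{-10})$.

By Lemma 1, the mean squared error of the sum is at most
$$C\gamma^2\sum_x\min\{p_x,q\}^2+Cdq^2\gamma^4+CN^{-18}.$$
Here $\sum_x\min\{p_x,q\}^2\le qm_{4s}$. Also $dq/I(q)\le\min\{dq,d/H\}\le m_{4s}$, by (1) and $d\le H$. The total is therefore $\lesssim qm_{4s}/I(q)=\chi(4s)^2$. ∎

## Appendix B: Proof of the Lower Bounds in Theorem 1

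For bounded $N$, a non-private two-point argument gives constant risk. We therefore assume that $N$ is large. Fix a private protocol with worst-case RMSE $R<\infty$.

### B.1 Likelihood Ratios of a Private Transcript

We use the standard rectangle property of protocols. Given the board at any time, $D_1,\dots,D_J$ are independent, and a message changes only the conditional law of its speaker's data.

Let the records have law $P$ on a finite set. Let $\kappa$ be a complex measure on the support of $P$, with total mass zero and $\ell_1$ norm at most $\beta>0$. Define
$$\ell_j=\mathbb E\Big[\prod_{Z\in D_j}\Big(1+\frac{d\kappa}{dP}(Z)\Big)\,\Big|\,T\Big].$$
If $P+\kappa$ is a probability law, then $\prod_j\ell_j$ is the likelihood ratio of $T$ under $P+\kappa$ against $P$.

Call a random variable $\xi$ *$u$-bounded* if $\mathbb E(|\xi|-u)_+\le uN^{-60}$. If each $\xi_i$ is $u_i$-bounded, then $\sum_i\alpha_i\xi_i$ is $\sum_i|\alpha_i|u_i$-bounded.

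**Lemma 6.**

*(a) Suppose that $n_j\beta\le1$, or that $P+\kappa$ is a probability law and $n_j\epsilon_j\beta\le1$. Then $\ell_j-1$ is $Cn_j\epsilon_j\beta$-bounded.*

*(b) Suppose that (a) applies to all $j\in A$, and that $u=\beta(\sum_{j\in A}n_j^2\epsilon_j^2)^{1/2}\le c/L$. Then $|\prod_{j\in A}\ell_j-1|\le CLu$ with probability at least $1-N^{-50}$.*

*(c) Let $g$ be real and centered, with $|g|\le4$ and $P(g\ne0)\le m\le1$. Then $\xi=\mathbb E[\sum_{Z\in D_j}g(Z)\mid T]$ satisfies $\mathbb E\xi^2\le Ci_j(m)+N^{-50}$.*

*Proof.* (a) Drop the index $j$. Suppose that laws $Q\ll Q_0$ satisfy $Q(E)\le e^\alpha Q_0(E)+b$ for all events $E$, and the same with their roles exchanged. Then $\varrho=dQ/dQ_0$ satisfies $\mathbb E_0(\varrho-e^\alpha)_+\le b$ and $\mathbb E_0(e^{-\alpha}-\varrho)_+\le b$. Hence
$$\mathbb E_0\big(|\varrho-1|-(e^\alpha-1)\big)_+\le2b.\tag{6}$$

Fix a set $U$ of $t$ records at values $y$, and let $\varrho_{U,y}$ be the resulting likelihood ratio of $T$. By group privacy and (6), $\varrho_{U,y}-1$ is $2te^t\epsilon$-bounded. Expanding the product gives
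$$\ell-1=\sum_{U\neq\emptyset}\int(\varrho_{U,y}-1)\,\kappa^{\otimes U}(dy).$$
This proves the first case, since $\sum_t\binom nt\beta^t\,2te^t\epsilon\le Cn\beta\epsilon$ when $n\beta\le1$.

In the second case, change the records from $P$ to $P+\kappa$ one at a time. Let $Q$ be the current law of $T$. The conditional probability of $E$ given one record has oscillation at most $2\epsilon Q(E)+\delta$. One change therefore moves $Q(E)$ by at most $\beta\epsilon Q(E)+\beta\delta$. Iterate in both directions, and apply (6) with $\alpha=n\beta\epsilon$ and $b=en\beta\delta$.

(b) Let $u_j=Cn_j\epsilon_j\beta$ and $\bar u^2=\sum_{j\in A}u_j^2$. Let $\xi_j(t)$ be the conditional expectation of $\operatorname{Re}(\ell_j-1)$ given the board at time $t$. For $\lambda=\pm1/(4\bar u)$, the rectangle property shows that
$$M_t=\prod_{j\in A}\big(1+\lambda\xi_j(t)\big)$$
is a martingale with mean one.

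Let $t^*$ be the first time that $M_t>e^{60L}$ or that some $|\xi_j(t)|>2u_j$. If neither happens, let $t^*$ be the final time. By (a) and Jensen's inequality,
$$\mathbb E\big[|\xi_j(t^*)|\,\mathbf 1\{|\xi_j(t^*)|>2u_j\}\big]\le2u_jN^{-60}.\tag{7}$$
So the second kind of stop has probability at most $JN^{-60}$.

Before $t^*$, every factor is at least $1/2$, and at $t^*$ only one factor changes. Therefore
$$(M_{t^*})_-\le2e^{60L}|\lambda|\sum_{j\in A}|\xi_j(t^*)|\,\mathbf 1\{|\xi_j(t^*)|>2u_j\}.$$
By (7), $\mathbb E(M_{t^*})_+\le1+e^{60L}JN^{-60}$. So the first kind of stop has probability at most $e^{-60L}+JN^{-60}$.

If neither occurs, then $\log(1+y)\ge y-y^2$ for $|y|\le1/2$ gives $\lambda\sum_j\xi_j\le60L+1/4$ at the final time. Apply this with both signs of $\lambda$, and also to the imaginary parts. With probability at least $1-N^{-50}$, we obtain $|\ell_j-1|\le3u_j$ for all $j\in A$ and $|\sum_{j\in A}(\ell_j-1)|\le CL\bar u$. The claim follows from $\sum_j\log\ell_j=\sum_j(\ell_j-1)+O(\bar u^2)$.

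(c) Jensen's inequality gives $\mathbb E\xi^2\le16n_jm$. Fixing one record at a time, as in (a), shows that $\xi$ is $u$-bounded with $u=Cn_j\epsilon_jm$. Since $|\xi|\le4n_j$, we also have $\mathbb E\xi^2\le2u^2+8n_juN^{-60}$. ∎

### B.2 The Hard Family

Fix $s\in[1,2N]$. Call site $j$ *large* if $n_j\ge s$, and *small* otherwise. Set
$$k=\min\{d-1,\lfloor s\rfloor\},\qquad h=\frac1{sL^2},\qquad\zeta=K^{-2},\qquad\omega=\min\{1,1/\eta-2\}.$$
Note that $sm_s/2\le k\le sm_s$.

Stratum $x\le k$ has parameters $z_x\in[\zeta,1]$ and $w_x\in[-\frac14,\frac14]$. Its cells $(W,Y)=(1,1),(1,0),(0,0)$ have masses
$$h(z_x/2+\zeta w_x),\qquad h(z_x/2-\zeta w_x),\qquad h(z_x+\omega\zeta).$$
The remaining mass, which is at least $1/2$, goes to stratum $d$, where $Y=0$ and $e_d=1/2$. These laws belong to $\mathcal P$, and
$$\tau=\sum_{x\le k}h(2z_x+\omega\zeta)\Big(\frac12+\frac{\zeta w_x}{z_x}\Big).$$
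The score of one record in $w_x$ is bounded by $4$. It vanishes outside the treated cells of stratum $x$, whose mass is at most $h$.

By Chebyshev's formula [19, §2.11], for $\alpha>1$ the best uniform error of degree-$K$ polynomial approximation to $1/(\alpha-y)$ on $[-1,1]$ is $(\alpha-\sqrt{\alpha^2-1})^K/(\alpha^2-1)$. For $\zeta/z$ on $[\zeta,1]$, the error is therefore
$$\frac{1-\zeta}2\Big(\frac{K-1}{K+1}\Big)^K\ge\frac1{24}.$$
By duality, there is a signed measure $\nu$ on $K+2$ points of $[\zeta,1]$ with three properties: $|\nu|$ is a probability measure, $\nu$ annihilates polynomials of degree at most $K$, and $\int(\zeta/z)\,d\nu\ge1/24$. Let $\sigma=d\nu/d|\nu|\in\{\pm1\}$. Then
$$\Gamma:=\int\partial_{w_x}\tau\ \nu(dz_x)\ge\frac{\omega h\zeta}{24},\qquad\text{so}\qquad k\Gamma\ge cL^{-4}m_s.\tag{8}$$
If $G$ is analytic on $|z|<2$, truncating its Taylor series gives
$$\Big|\int G\,d\nu\Big|\le2^{-K}\sup|G|\le N^{-20}\sup|G|.\tag{9}$$

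**Lines.** A *line* is obtained by fixing all parameters except one coordinate $z_x=z$. The record law $P_z$ is affine in $z$, so it extends to complex $z$. For $|z|\le2$,
$$\|P_z-P_1\|_1\le12h,\qquad \mathbb E_1|dP_z/dP_1|^2\le1+Ch.\tag{10}$$
We write $\ell_j(z)$ for the quantity in Appendix B.1 with $P=P_1$ and $\kappa=P_z-P_1$. Any product of these over distinct sites is a polynomial in $z$ of degree at most $N$. By Bernstein's polynomial inequality, the maximum modulus of such a polynomial on $|z|\le2$ is at most twice its maximum over $8N$ equally spaced boundary points. A union bound therefore makes Lemma 6(b), for small sites, uniform over this disc.

**Two priors.** Under $\Pi_\pm$, the $z_x$ are i.i.d. from $|\nu|$, and $w_x=\pm\sigma(z_x)/4$. Switching one stratum at a time shows that every function $G$ of the parameters satisfies
$$|\Pi_+G-\Pi_-G|\le2k\sup_{\text{lines}}\Big|\int G\,d\nu\Big|.\tag{11}$$
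Since $\Pi_+\tau-\Pi_-\tau=k\Gamma/2$,
$$k\Gamma/2\le2R+\big|\Pi_+\mathbb E\hat\tau-\Pi_-\mathbb E\hat\tau\big|.\tag{12}$$

### B.3 Interactive Protocols

**Proposition 4.** *If $s\ge H$, then $R\ge cL^{-4}m_s/(1+m_sH_s)$.*

*Proof.* We may clip $\hat\tau$ to $[0,1]$. Fix a line. Let $\ell_{\rm sm}(z)$ and $\ell_{\rm lg}(z)$ be the products of $\ell_j(z)$ over the small and the large sites. Let $\mathcal G$ be the event that
$$\sup_{|z|\le2}|\ell_{\rm sm}(z)-1|\le\tfrac12\qquad\text{and}\qquad\max_{z\in\operatorname{supp}\nu}|\ell_{\rm lg}(z)-1|\le CLhH_s .$$
Since $hH\le L^{-2}$, Lemma 6(b) gives $\Pr_1[\mathcal G^c]\le N^{-48}$.

For $z\in\operatorname{supp}\nu$, apply Lemma 6(b) again, with base law $P_z$ and all sites. The likelihood ratio of $P_1$ against $P_z$ is at least $1/2$, except with probability $N^{-50}$. Thus $\Pr_z[\mathcal G^c]\le3N^{-48}$.

Put $\tilde e=\hat\tau-\tau(P_1)$, so that $|\tilde e|\le1$ and $\mathbb E_1|\tilde e|\le R$. For $z\in\operatorname{supp}\nu$,
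$$\mathbb E_z\hat\tau-\tau(P_1)=\mathbb E_1\big[\tilde e\,\ell_{\rm sm}(z)\mathbf 1_{\mathcal G}\big]+O(LhH_sR+N^{-48}).$$
The first term on the right is analytic in $z$ and bounded by $2$ on the disc. By (9), (11) and (12),
$$k\Gamma/2\le2R+Ck(LhH_sR+N^{-20}).$$
Now use (8), $kLh\le m_s$, and the fact that $N^{-20}$ is negligible compared with $\Gamma$. ∎

### B.4 One-Shot Protocols

**Proposition 5.** *If the protocol is one-shot, or if $s=1$, then*
$$R\ge\frac{cL^{-4}m_s}{\sqrt{k+I_s(m_s)+kI(1/s)}} .$$

*Proof.* We use a van Trees argument in a random direction. Draw the $z_x$ i.i.d. from $|\nu|$, and put $\sigma_x=\sigma(z_x)$. Independently, draw the $w_x$ i.i.d. with density $\pi(w)=4\cos^2(2\pi w)$ on $[-\frac14,\frac14]$.

Let $\xi_{jx}$ be the conditional expectation, given $T$ and the parameters, of the score of $D_j$ in $w_x$. Put $\xi_j=\sum_x\sigma_x\xi_{jx}$. Integration by parts in $w$ gives
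$$k\Gamma=\mathbb E\Big[(\hat\tau-\tau)\Big(\sum_x\sigma_x\frac{\pi'(w_x)}{\pi(w_x)}+\sum_j\xi_j\Big)\Big].$$
Given the parameters, the $\xi_j$ are centered, and they are uncorrelated by the rectangle property. Hence
$$(k\Gamma)^2\le R^2\Big(Ck+\sum_j\mathbb E\xi_j^2\Big).\tag{13}$$

By Lemma 6(c), the large sites contribute at most $CI_s(m_s)+1$ to this sum. If $s=1$, there are no other sites. For small sites, the diagonal terms $\mathbb E\xi_{jx}^2$ total at most $CkI(1/s)+1$. It remains to bound the terms $\mathbb E[\sigma_x\sigma_y\xi_{jx}\xi_{jy}]$ for small $j$ and $x\ne y$.

Fix a line in $z=z_x$. Since the protocol is one-shot, $\ell_j(z)$, $\xi_{jx}$ and $\xi_{jy}$ depend on $T$ only through the public coins and the message of site $j$. The likelihood ratio of that pair is $\ell_j(z)$.

For $v\in\{x,y\}$, we have $\xi_{jv}=A_v(z)/\ell_j(z)$, where
$$A_v(z)=\mathbb E_1\bigg[\frac{\partial_{w_v}P_z^{\otimes n_j}(D_j)}{P_1^{\otimes n_j}(D_j)}\,\bigg|\,T\bigg].$$
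This is a polynomial in $z$. By (10), its $L^2$ norm is at most $4n_j(1+Ch)^{n_j/2}\le CN$ on the disc.

Let $\mathcal G=\{\sup_{|z|\le2}|\ell_j(z)-1|\le1/2\}$. Apply Lemma 6(b) with $A=\{j\}$ in both directions, as in Proposition 4. This gives $\Pr_z[\mathcal G^c]\le3N^{-48}$ for $z\in\operatorname{supp}\nu$. Since $|\xi_{jv}|\le4N$,
$$\mathbb E_z[\xi_{jx}\xi_{jy}]=\mathbb E_1\big[\mathbf 1_{\mathcal G}\,A_x(z)A_y(z)/\ell_j(z)\big]+O(N^{-46}).$$
The first term on the right is analytic and bounded by $CN^2$ on the disc.

Multiplying by $\sigma_x$ and averaging over $z_x$ amounts to integrating against $\nu$. By (9), each off-diagonal term is $O(N^{-18})$. There are at most $Jk^2\le4N^3$ of them, so (13) proves the claim. ∎

### B.5 Additive Protocols

**Proposition 6.** *If the protocol is additive, then $R\ge cL^{-4}\phi(s)$.*

*Proof.* By independence, every partial sum of the $T_j$ has variance at most $R^2$.

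For a small site, on any line, $\mathbb E_zT_j-\mathbb E_1T_j$ is a polynomial in $z$. By Cauchy–Schwarz and (10), it is bounded by $CR$ on the disc. By (9) and (11), all small sites together contribute at most $CJkN^{-20}R\le R$ to the last term of (12).

For the large sites, fix all $z_x$ and follow the path $w_x=t\sigma(z_x)$ for $|t|\le1/4$. With $\xi_j$ as in Proposition 5, the derivative of their expected sum is the covariance of $\sum_{\rm large}T_j$ and $\sum_{\rm large}\xi_j$. By Lemma 6(c), its modulus is at most $CR\sqrt{1+I_s(m_s)}$.

Thus (12) gives $k\Gamma\le CR\sqrt{1+I_s(m_s)}$, and (8) proves the claim. ∎

### B.6 Completing the Proof

*Interactive protocols.* Let $\rho=\min\{1,\ d/H,\ \inf_t(d/t+1/H_t)\}$ and $s=2d/\rho$. Then $s\ge\max\{1,H\}$ and $m_s=\rho/2$. Also $1/H_s\ge\rho-d/s=\rho/2$, so $m_sH_s\le1$. If $s>2N$, replace it by $2N$, which does not decrease $m_s$ and leaves $H_s=0$. Proposition 4 now gives $R\ge cL^{-4}\rho$. Proposition 5 with $s=1$ gives $R\ge cL^{-4}(1+I(1))^{-1/2}$. Together, these give $R\ge cL^{-4}r_{\rm int}$.

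*One-shot protocols.* The interactive bound still applies. For $d\le s\le H$, we have $k\le sm_s$, and $I(1/s)\ge1$ by (1). Proposition 5 therefore gives $R\ge cL^{-4}\min\{\phi(s),\chi(s)\}$. Hence $R\ge cL^{-4}r_{\rm one}$.

*Additive protocols.* Proposition 6 covers $s\le2N$, and $\phi(s)\le\phi(2N)$ for larger $s$. Hence $R\ge cL^{-4}r_{\rm add}$. ∎
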